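# Optimal Computing Budget Allocation on a Continuum: The Limit Law of Expected Improvement and an Optimal Two-Stage Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriging-based simulation-optimization often pairs expected improvement (EI) with optimal computing budget allocation (OCBA), although OCBA was derived for finitely many independent alternatives. We solve the allocation problem on a continuous domain with heteroscedastic noise. For almost every response under a Matérn or Gaussian kriging model, we find the fastest rate, with its exact constant, at which any sequential procedure can reduce the posterior probability of false selection. Only one limiting allocation attains it. For Matérn smoothness $\nu$ in dimension $d$, its density is proportional to $\sigma^2(x)(\Delta(x)+\epsilon)^{-2-d/\nu}$, where $\sigma^2$ is the noise variance, $\Delta$ the optimality gap and $\epsilon$ the tolerance. For the Gaussian correlation, it is the OCBA weight multiplied by the arcsine law. An EI search followed by a short evaluation stage attains the optimum. For Matérn models we also prove that ordinary EI follows the same law away from the minimizer, and that its expected optimality gap decays at the Monte Carlo rate, up to logarithms, in every dimension.

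**Keywords:** Global Optimization; Simulation-Optimization; Stochastic Kriging; Expected Improvement; OCBA

## 1 Introduction and Motivation

A simulation budget can be spent on new points or on replications at points already visited. The Two-Stage Sequential Optimization (TSSO) algorithm of Quan et al. (2013) selects points with a variant of EI (Jones et al., 1998) and distributes replications with OCBA (Chen et al., 2000). Pedrielli et al. (2020) observed that its performance depends strongly on the budget per iteration. Their extension, eTSSO, adapts that budget by comparing simulation noise with model uncertainty. They also note that OCBA was designed for finitely many alternatives, and they add forced replications to protect convergence.

Such rules lack a benchmark, because the best allocation of a budget over a continuous domain is not known. Three questions follow. What is that allocation? Does an EI search find it? How much should go to replication and evaluation?

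For finitely many alternatives the answers are well developed. Glynn and Juneja (2004) derived the optimal static allocation, and Russo (2020) found the optimal exponent of the posterior error probability. Ryzhov (2016) proved that EI samples the suboptimal alternatives in the OCBA ratios. Qin et al. (2017) and Chen and Ryzhov (2019) gave variants of EI that reach the optimal allocation.

On continuous domains, the results for EI are bounds on the optimality gap. Bull (2011) treats deterministic responses. For noisy Matérn responses, Wang et al. (2025) obtain the order $T^{-\nu/(2\nu+d)}$ up to logarithms, where $T$ is the budget, and Wang et al. (2026) give bounds with estimated noise variances. Under the prior, rates near $T^{-1/2}$ are known for confidence-bound methods, with restrictions on dimension or smoothness (Scarlett, 2018; Iwazaki, 2025). Integrals of inverse powers of the gap also govern certified Lipschitz optimization (de Montbrun and Gerchinovitz, 2024; Zhao, 2026). To our knowledge, neither the optimal allocation under a kriging model nor the limiting allocation of EI has been identified on a continuum.

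We identify both.

- Theorem 1 bounds the error exponent of every sequential procedure and shows that only one limiting allocation can attain the bound.
- Theorem 2 shows that a two-stage EI procedure attains it, with an adaptive number of replications per iteration.
- Theorem 3 extends Ryzhov's law to the continuum and gives ordinary EI the rate $T^{-1/2}$, up to logarithms, for all $\nu$ and $d$.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, Section 5 interprets them, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background: Stochastic kriging and false selection

We minimize $f$ over $\mathbb X=[-1,1]^d$. A run at $x$ returns $f(x)+\sigma(x)\xi$, where the variables $\xi$ are independent standard normals, independent of $f$. Write $f^*=\min f$ and $\Delta=f-f^*$.

### 2.1 Simulation-Optimization with Stochastic Kriging

As in Ankenman et al. (2010), $f$ is a Gaussian process, here centered, with covariance $R$. Suppose that iteration $j$ makes $B_j$ runs at $x_j$. After $k$ iterations the posterior is Gaussian, even if the design was chosen adaptively. Its covariance depends only on the *precision measure*

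$$\Lambda_k=\sum_{j\le k}B_j\,\sigma^{-2}(x_j)\,\delta_{x_j}.$$

We write $\mathbb E_k$ for posterior expectation, $\mu_k(x)=\mathbb E_kf(x)$ and $m_k=\min\mu_k$. The posterior standard deviations of $f(x)$ and of $f(x)-f(y)$ are $s_k(x)$ and $v_k(x,y)$.

EI with margin $\epsilon\ge0$ (see Lizotte, 2008) is

$$\mathrm{EI}_k(x)=\mathbb E_k\big(m_k-\epsilon-f(x)\big)_+=s_k(x)\,\Psi\!\left(\frac{\mu_k(x)-m_k+\epsilon}{s_k(x)}\right),\qquad \Psi(z)=\mathbb E(\xi-z)_+ .\tag{1}$$

Ordinary EI is the case $\epsilon=0$. The function $\Psi$ is decreasing, $\Psi(z)\le e^{-z^2/2}$ for $z\ge0$, and $\log\Psi(z)\sim-z^2/2$ as $z\to\infty$. Also $|\Psi'(z)|\le C(1+|z|)\Psi(z)$.

### 2.2 The Allocation Problem

A *procedure with budget $T$* makes $T$ runs and then recommends a point $\hat x$. Each decision may depend on earlier outputs and on independent randomization. Its *allocation* $\alpha_T$ is the empirical distribution of the $T$ run locations. For a tolerance $\epsilon>0$, its posterior probability of false selection is

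$$\mathrm{PFS}_T=\mathbb P\big(f(\hat x)>f^*+\epsilon\mid\text{data}\big).$$

Following Russo (2020), we ask how fast $\log(1/\mathrm{PFS}_T)$ can grow.

## 3 The Two-Stage Algorithm

Fix a sequence $\gamma_k\downarrow0$ in $(0,1]$ and an evaluation budget $r_T$. One valid choice is $r_T=\lceil T/\sqrt{\log T}\rceil$.

**Algorithm 1.**

*Search.* For $k=1,2,\dots$:

1. Choose $x_k\in\arg\max\mathrm{EI}_{k-1}$.
2. Choose any integer $B_k$ with
$$1\le B_k\le\big\lceil\gamma_k\,\sigma^2(x_k)/s_{k-1}^2(x_k)\big\rceil.\tag{2}$$
3. If $B_1+\dots+B_k>T-r_T$, set $K=k-1$ and end the search. Otherwise make $B_k$ runs at $x_k$ and update the model.

*Evaluation.* Choose $\hat x\in\arg\min\mu_K$, spend the remaining budget at $\hat x$, and return it.

The choices in steps 1 and 2 are measurable and do not depend on $T$. All budgets therefore use initial segments of one infinite search.

Like the eTSSO rule, (2) compares noise with model uncertainty. It keeps the variance of a batch mean large relative to the current kriging variance. Unlike the TSSO criterion, (1) uses the full stochastic kriging variance.

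## 4 Asymptotic behavior

The analysis has three parts.

- **Part 1** relates the kriging variance to the local density of runs (Lemmas 1 and 2).
- **Part 2** shows that a greedy search asymptotically wastes no runs (Lemma 3).
- **Part 3** shows that EI is such a search and converts variances into error probabilities (Lemmas 4–6 and Theorems 1–3).

### 4.1 Notation and Terminology

We write $a\sim b$ when $a/b\to1$. Positive constants $c,C$ may change between occurrences.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $R$, with norm $\|\cdot\|$, and let $R_x=R(x,\cdot)$. For a finite measure $\Lambda$ on $\mathbb X$, put $A_\Lambda=\int R_x\otimes R_x\,d\Lambda(x)$ and

$$s_\Lambda(x)=\|(I+A_\Lambda)^{-1/2}R_x\|,\qquad G(\Lambda)=\log\det(I+A_\Lambda),\qquad D(\Lambda)=\int s_\Lambda^2\,d\Lambda .$$

Then $s_k=s_{\Lambda_k}$ and $v_k(x,y)=\|(I+A_{\Lambda_k})^{-1/2}(R_x-R_y)\|$. Both decrease when mass is added. For $g\in\mathcal H\setminus\{0\}$ and $q\in L^2(\Lambda)$, the Cauchy–Schwarz inequality gives

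$$\frac{g(x)^2}{\|g\|^2+\int g^2d\Lambda}\ \le\ s_\Lambda^2(x)\ \le\ \Big\|R_x-\int q(y)R_y\,d\Lambda(y)\Big\|^2+\int q^2d\Lambda .\tag{3}$$

The rank-one determinant formula and the concavity of $\log\det$ give

$$G(\Lambda+p\delta_x)=G(\Lambda)+\log\big(1+p\,s_\Lambda^2(x)\big),\qquad G(\Lambda')\le G(\Lambda)+\int s_\Lambda^2\,d(\Lambda'-\Lambda).\tag{4}$$

Also $\frac d{dt}G(t\Lambda)=D(t\Lambda)/t$. Since $D(\Lambda)=\operatorname{tr}A_\Lambda(I+A_\Lambda)^{-1}$, it increases with $\Lambda$ and is at most the number of support points. From $D(\Lambda')\le D(\Lambda+\Lambda')\le\int s_\Lambda^2\,d(\Lambda+\Lambda')$ we obtain

$$D(\Lambda)\ge D(\Lambda')-\int s_\Lambda^2\,d\Lambda' .\tag{5}$$

### 4.2 Main Results

**Assumption 1.** The variance $\sigma^2$ is known, continuous and positive.

**Assumption 2.** The response is drawn from the kriging model, whose covariance is known and of one of two types.

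**(M)** Matérn, with $\nu,\phi,c_0>0$:
$$R(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}c_0(\phi^2+|\omega|^2)^{-\nu-d/2}d\omega .$$
In this case let $\rho$ be Lebesgue measure on $\mathbb X$, and set
$$\kappa=\frac{2\nu}{2\nu+d},\qquad a(t)=At^{-\kappa},\qquad A=(2\pi)^{-d}\int\frac{d\omega}{1+|\omega|^{2\nu+d}/c_0}.$$

**(G)** Gaussian, with $\tau,\phi_l>0$: $R(x,y)=\tau^2\exp(-\sum_l\phi_l(x_l-y_l)^2)$. In this case set
$$d\rho=\prod_{l=1}^d\frac{dx_l}{\pi\sqrt{1-x_l^2}},\qquad\kappa=1,\qquad a(t)=\frac1{d!\,t}\Big(\frac{\log t}{\log\log t}\Big)^d .$$

In both cases $a$ is eventually decreasing and regularly varying with index $-\kappa$. The function $b(t)=t\,a(t)$ eventually increases to infinity.

The first lemma is of a familiar type: it rests on equivalent kernels in case (M) (Silverman, 1984) and on Christoffel functions in case (G) (Kroó and Lubinsky, 2013). The second is a converse that holds for arbitrary designs.

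**Lemma 1.** *Let $u$ be positive and continuous on $\mathbb X$. As $t\to\infty$, we have $s^2_{tu\rho}/a(t)\to u^{-\kappa}$ uniformly on compact subsets of the interior. Moreover, $s^2_{tu\rho}\le(C_0+o(1))\,a(t)u^{-\kappa}$ uniformly on $\mathbb X$, where $C_0\ge1$ does not depend on $u$.*

**Lemma 2.** *Let $\varphi\ge0$ be continuous with compact support $S$ in the interior of $\mathbb X$, and let $u$ be positive and continuous on $S$. Suppose that $t_k\to\infty$ and that measures $\Lambda_k$ satisfy $s_{\Lambda_k}^2\le(1+o(1))\,a(t_k)u^{-\kappa}$ uniformly on $S$. In case (G), suppose also that $\Lambda_k(\mathbb X)=O(t_k)$. Then*
$$\liminf_k t_k^{-1}\int\varphi\,d\Lambda_k\ge\int\varphi u\,d\rho .$$

The next lemma is the central step. Its use of $G$ as a potential comes from optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970), but here the effective number of parameters grows without bound.

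**Lemma 3.** *Let $U\subseteq\mathbb X$ be closed, with $\rho(U)>0$ and $\rho(\partial U)=0$. In case (G), let $U=\mathbb X$. Let $w$ be positive and continuous on $U$. Suppose that $\Lambda_{k+1}=\Lambda_k+p_{k+1}\delta_{x_{k+1}}$ with $p_{k+1}s_k^2(x_{k+1})\to0$, and that for some $\theta_k\downarrow0$:*

*(a) $s_k^2\le(1+o(1))\,\theta_kw$ uniformly on $U$;*

*(b) $s_k^2(x_{k+1})\ge(1-o(1))\,\theta_kw(x_{k+1})$ whenever $x_{k+1}\in U$.*

*Define $t_k\to\infty$ by $a(t_k)=\theta_k$. Then $t_k^{-1}\Lambda_k|_U\to w^{-1/\kappa}\rho|_U$ weakly, and $t_{k+1}\sim t_k$.*

We also need two standard facts about the posterior. For the second, see Bect et al. (2019).

**Lemma 4.** *(i) For every procedure, every $k$ and every $n\ge3$, the error $\zeta=f-\mu_k$ satisfies*
$$|\zeta(x)|\le C\sqrt{\log n}\,\big(s_k(x)+\tfrac1n\big),\qquad|\zeta(x)-\zeta(y)|\le C\sqrt{\log n}\,\big(v_k(x,y)+\tfrac1n\big)\tag{6}$$
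*for all $x,y$, with posterior probability at least $1-n^{-4}$. Also $\mathbb E_k\|\zeta\|_\infty^2\le C$.*

*(ii) Along an infinite search, $\mu_k$ converges uniformly almost surely. The limit is $f$ on the event $\max s_k\to0$.*

For the EI search, put $e_k=\max\mathrm{EI}_k$ and, for large $k$,
$$\theta_k=\Big(2\log\frac1{\min_{j\le k}e_j}\Big)^{-1}.\tag{7}$$

**Lemma 5.** *Let $\epsilon\ge0$ and $w=(\Delta+\epsilon)^2$. Almost surely, the infinite search of Algorithm 1 has $\mu_k\to f$ uniformly and $B_{k+1}s_k^2(x_{k+1})\to0$. Moreover, $\theta_k\downarrow0$, and conditions (a) and (b) hold on every closed $U\subseteq\{w>0\}$.*

**Lemma 6.** *In case (M), let $\epsilon=0$ and $B_k=1$, and put $Q_k=\mathbb E_k(m_k-f^*)_+$. Then $Q_k\ge e_k\ge c(k+1)^{-1/2}$. Almost surely, $\sum_{k<n}Q_k^2\le(\log n)^C$ for all large $n$.*

For $\epsilon>0$, define

$$H_\epsilon=\int\frac{\sigma^2\,d\rho}{(\Delta+\epsilon)^{2/\kappa}},\qquad d\alpha^*=\frac{\sigma^2\,d\rho}{H_\epsilon\,(\Delta+\epsilon)^{2/\kappa}},\qquad \mathrm{Eff}_T=2\,a(T/H_\epsilon)\log\frac1{\mathrm{PFS}_T}.$$

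**Theorem 1 (Bound for all procedures).** *For each $T$, apply any procedure with budget $T$ to $f$. Almost surely:*

*(i) $\limsup_T\mathrm{Eff}_T\le1$.*

*(ii) Along every subsequence with $\mathrm{Eff}_T\to1$, we have $\alpha_T\to\alpha^*$ weakly.*

*(iii) Along every subsequence with $\liminf\mathrm{Eff}_T>0$, the number of distinct simulated points is eventually at least a positive multiple of $b(T)$.*

**Theorem 2 (Optimality of Algorithm 1).** *Let $\epsilon>0$, $r_T/T\to0$ and $r_T\,a(T)\to\infty$. Almost surely, Algorithm 1 has $\alpha_T\to\alpha^*$ and $\mathrm{Eff}_T\to1$. That is,*

$$\log\frac1{\mathrm{PFS}_T}\sim\begin{cases}\dfrac1{2A}\Big(\dfrac T{H_\epsilon}\Big)^{2\nu/(2\nu+d)}&\text{in case (M),}\\[3mm]\dfrac{d!\,T}{2H_\epsilon}\Big(\dfrac{\log\log T}{\log T}\Big)^d&\text{in case (G).}\end{cases}$$

*In case (M), with the largest batches allowed by (2), the number of iterations satisfies $K\gamma_K=O(T^{d/(2\nu+d)})$.*

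**Theorem 3 (Limit law and rate of ordinary EI).** *In case (M), run the search with $\epsilon=0$ and $B_k=1$, and let $\hat x_n$ minimize $\mu_n$. Almost surely:*

*(i) For every continuous $\varphi$ that vanishes near the minimizers of $f$,*
$$\frac1{(A\log n)^{1+d/(2\nu)}}\sum_{k\le n}\varphi(x_k)\ \longrightarrow\ \int_{\mathbb X}\varphi(x)\,\frac{\sigma^2(x)}{\Delta(x)^{2+d/\nu}}\,dx .$$

*(ii) For all large $n$, $\ \mathbb E_n[f(\hat x_n)-f^*]\le n^{-1/2}(\log n)^C$.*

*Proof.* All lemmas and theorems are proved in the Appendix. □

## 5 Implications for Budget Allocation

### 5.1 A One-Dimensional Example

Take $R(x,y)=\tau^2e^{-\phi|x-y|}$, so that $\nu=1/2$, $c_0=2\phi\tau^2$ and $A^2=\phi\tau^2/2$. The optimal density is proportional to $\sigma^2(\Delta+\epsilon)^{-4}$, and the optimal exponent is $\sqrt{T/(2\phi\tau^2H_\epsilon)}$. In a closed interval $S$ containing no minimizer, ordinary EI makes asymptotically
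$$\tfrac12\,\phi\tau^2(\log n)^2\int_S\sigma^2\Delta^{-4}dx$$
of its first $n$ runs.

### 5.2 Comparison with OCBA and eTSSO

**OCBA supplies one of two factors.** The optimal allocation is the OCBA weight $\sigma^2/(\Delta+\epsilon)^2$ times a density of effective alternatives. In case (M) that density is $(\Delta+\epsilon)^{-d/\nu}$. In case (G) it is the arcsine law, as in optimal polynomial regression (Bloom et al., 2010). OCBA weights on a uniformly spread design miss the second factor, so they are inefficient by Theorem 1(ii).

**The incumbent needs a vanishing share.** Any evaluation budget with $1/a(T)\ll r_T\ll T$ is optimal. A fixed positive share at one point is never optimal, because $\alpha^*$ has no atoms. This contrasts with the finite case, where the best alternative receives a positive share.

**The batch size has a wide safe range.** Every choice in (2) gives the same exponent. In case (M), the largest choice uses the number of points required by Theorem 1(iii), up to a factor of order $1/\gamma_K$ that may grow arbitrarily slowly.

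**Geometric growth is usually too fast.** eTSSO adds one point per iteration. If its budget multiplier stays bounded away from one, it visits $O(\log T)$ points. Theorem 1(iii) then gives $\mathrm{Eff}_T\to0$ in case (M), and in case (G) when $d\ge2$.

## 6 Conclusions

Under Matérn and Gaussian kriging models, the continuous allocation problem has an explicit and unique asymptotic solution. An EI search with a margin finds it, and a short evaluation stage yields the optimal error exponent.

The results concern posterior error probabilities, hold for almost every response under the model, and assume known parameters. They give no finite-budget error terms, and convergence in case (G) may be very slow. Estimated parameters, fixed responses outside the model, and Theorem 3(i) for the Gaussian correlation remain open.

## APPENDIX: Proofs

### Proof of Lemmas 1 and 2 in case (M)

Put $p=2\nu+d$ and $|\psi|_*^2=(2\pi)^{-d}c_0^{-1}\int|\omega|^p|\hat\psi|^2$. By Cauchy–Schwarz, the minimum of $|\psi|_*^2+\|\psi\|_2^2$ subject to $\psi(0)=1$ is $1/A$, attained at $\hat\psi\propto(1+|\omega|^p/c_0)^{-1}$. Approximating the minimizer in the Sobolev space $H^{p/2}$ gives, for each $\eta\in(0,1)$, a function $\psi\in C_c^\infty$ with

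$$\psi(0)=1,\qquad|\psi|_*^2+(1-\eta)\|\psi\|_2^2\le1/A .$$

The function $g_x=\psi((\cdot-x)/h)$ satisfies $\|g_x\|^2\le h^{-2\nu}(|\psi|_*^2+o(1))$ as $h\to0$.

*Lower bound in Lemma 1.* Take $h=(tu(x))^{-1/p}$, so that $Ah^{2\nu}=a(t)u(x)^{-\kappa}$. Then $\int g_x^2\,tu\,d\rho\le(1+o(1))h^{-2\nu}\|\psi\|_2^2$. By (3), $s_{tu\rho}^2(x)\ge(1-\eta-o(1))Ah^{2\nu}$.

*Upper bound in Lemma 1.* Call $L\in C_c^\infty$ admissible if $\int L=1$ and its moments of orders $1,\dots,\lceil p\rceil$ vanish. Keep the same $h$ and use $q(y)=h^{-d}L((y-x)/h)/(tu(y))$ in (3). If $x+h\operatorname{supp}L\subseteq\mathbb X$, then

$$s^2_{tu\rho}(x)\le(1+o(1))h^{2\nu}\mathcal J(L),\qquad\mathcal J(L)=(2\pi)^{-d}\int\big(c_0|\omega|^{-p}|1-\hat L|^2+|\hat L|^2\big)d\omega .$$

The integrand is minimized by $\hat L=(1+|\omega|^p/c_0)^{-1}$, which gives the value $A$.

Admissible kernels approach this value. First replace $\hat L$ by an even $C_c^\infty$ function equal to 1 near the origin. Then cut off $L$ far from the origin, and restore its moments with a small combination of fixed test functions. The second approximation converges in the Schwartz topology. So $\mathcal J$ converges along it, because $1-\hat L$ vanishes to order greater than $p$ at the origin.

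This proves the interior limit. For the uniform bound, take an admissible $L$ supported in the positive orthant and reflect its coordinates so that its support points into the cube.

*Lemma 2.* Let $u_0=\min_Su$ and $h=(t_ku_0)^{-1/p}$. For $x\in S$, (3) gives

$$\int g_x^2\,d\Lambda_k\ge s_{\Lambda_k}^{-2}(x)-\|g_x\|^2\ge(1-\eta-o(1))\,h^{-2\nu}\|\psi\|_2^2 .$$

Integrate against $(\varphi(x)-\eta)_+dx$. For small $h$, uniform continuity bounds the resulting left side by $h^d\|\psi\|_2^2\int\varphi\,d\Lambda_k$. Letting $\eta\to0$ yields $\liminf t_k^{-1}\int\varphi\,d\Lambda_k\ge u_0\int\varphi\,d\rho$. A fine partition of unity replaces $u_0$ by $u$. □

### Proof of Lemmas 1 and 2 in case (G)

Put $\chi(x)=\tau\exp(-\sum_l\phi_lx_l^2)$. The functions $((2\phi)^\beta/\beta!)^{1/2}\chi(x)x^\beta$, for $\beta\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$.

Let $P_m$ be the reproducing kernel in $L^2(\rho)$ of the polynomials of total degree at most $m$, and let $N_m=m^d/d!$. With $x_l=\cos\vartheta_l$ and $y_l=\cos\vartheta'_l$, the Chebyshev expansion gives

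$$P_m(x,y)=2^{-d}\sum_{\varsigma\in\{\pm1\}^d}\mathcal D_m(\vartheta-\varsigma\vartheta'),\qquad\mathcal D_m(\vartheta)=\sum_{j\in\mathbb Z^d,\ |j|_1\le m}e^{ij\cdot\vartheta}.$$

Here $\mathcal D_m(0)\sim2^dN_m$. Each $(1-e^{i\vartheta_l})\mathcal D_m$ has $O(m^{d-1})$ terms, all with coefficients $\pm1$. Hence, outside any neighborhood of the origin of the torus, both $\sup|\mathcal D_m|$ and $\int\mathcal D_m^2$ are $O(m^{d-1})$.

It follows that $P_m(x,x)\sim N_m$ locally uniformly in the interior, and $P_m(x,x)\le(2^d+o(1))N_m$ everywhere. Since $\int P_m(x,y)^2d\rho(y)=P_m(x,x)$, every continuous $\varphi$ also satisfies

$$\int P_m(x,y)^2\varphi(y)\,d\rho(y)=P_m(x,x)\varphi(x)+o(N_m)\quad\text{uniformly on }\mathbb X.\tag{8}$$

Let $m_\pm=\lfloor(1\pm\eta)\log t/\log\log t\rfloor$. Then $m_\pm!=t^{1\pm\eta+o(1)}$ and $N_{m_\pm}\sim(1\pm\eta)^db(t)$.

*Upper bound in Lemma 1.* Take $m=m_+$ and $q(y)=\chi(x)P_m(x,y)/(\chi(y)\,tu(y))$ in (3). The error functional annihilates $\chi(y)y^\beta$ for $|\beta|\le m$. On the other such functions it is bounded by $CN_m^{1/2}$. Its squared norm is therefore at most

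$$CN_m\sum_{j>m}\frac{(2\sum_l\phi_l)^j}{j!}=t^{-1-\eta+o(1)}.$$

By (8), the other term in (3) is $(P_m(x,x)/u(x)+o(N_m))/t$. Letting $\eta\to0$ proves both upper bounds.

*Lower bound in Lemma 1.* Take $m=m_-$ and $g_x=\chi P_m(x,\cdot)$. The monomial coefficients of $P_m(x,\cdot)$ are bounded by $e^{O(m)}$, so $\|g_x\|^2\le e^{O(m)}m!=o(t)$. In the interior, (3) and (8) give $s^2_{tu\rho}(x)\ge(1-o(1))N_m/(tu(x))$. Now let $\eta\to0$.

*Lemma 2.* With $t=t_k$ and the same $g_x$, (3) gives, for $x\in S$,

$$\int\chi(y)^2P_m(x,y)^2\,d\Lambda_k(y)\ge(1-o(1))\,\chi(x)^2N_m^2\,u(x)/a(t_k).$$

Integrate against $\varphi\chi^{-2}d\rho$. By (8) and the mass bound, the left side becomes $N_m(\int\varphi\,d\Lambda_k+o(t_k))$. Since $N_m/a(t_k)\sim(1-\eta)^dt_k$ and $\eta$ is arbitrary, the claim follows. □

### Proof of Lemma 3

Put
$$u=w^{-1/\kappa},\qquad J=\int_Uwu\,d\rho=\int_Uu^{1-\kappa}d\rho,\qquad c_k=J^{-1}\int_Uw\,d\Lambda_k .$$

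*Step 1: reduction.* Consider a subsequence on which $c_k/t_k$ is bounded. By (a), Lemma 2 and $\rho(\partial U)=0$, every weak limit of $t_k^{-1}\Lambda_k|_U$ along it dominates $u\rho|_U$. Hence $\liminf c_k/t_k\ge1$, so

$$\theta_k\ge(1-o(1))\,a(c_k).\tag{9}$$

By (b) and the condition on $p_{k+1}$, we have $\theta_k(c_{k+1}-c_k)\to0$. Thus $a(c_k)(c_{k+1}-c_k)\to0$, and $c_{k+1}\sim c_k$.

It suffices to prove $\theta_k\sim a(c_k)$. Regular variation then gives $c_k\sim t_k$. Every weak limit dominates $u\rho|_U$ and gives $w$ the same integral, so it equals $u\rho|_U$.

*Step 2: a comparison design.* Fix $\eta\in(0,1/4)$. In case (M), extend $u$ continuously so that it falls quickly to a small positive constant outside $U$. In both cases, multiply by a continuous factor in $[1,C_0^{1/\kappa}]$ that equals $C_0^{1/\kappa}$ near $\partial\mathbb X$ and 1 outside a thin boundary layer.

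By Lemma 1, this produces a positive continuous $\bar u$ such that

$$s^2_{t\bar u\rho}\le(1+o(1))\,a(t)w\ \text{ on }U,\qquad J\le\bar J:=\int\bar u^{1-\kappa}d\rho\le(1+\eta)J .$$

In case (G) we have $J=\bar J=1$, and we also arrange that $\int w\bar u\,d\rho\le1+\eta$.

Let $\Gamma(t)=G(t\bar u\rho)$. Lemma 1 and dominated convergence give $D(t\bar u\rho)\sim\bar Jb(t)$, so $\Gamma'(t)\sim\bar Ja(t)$. Define

$$F_k=G(\Lambda_k|_U)-\Gamma(c_k).$$

Concavity in (4), applied at $c_k\bar u\rho$, yields

$$F_k\le(1+o(1))Jb(c_k)-D(c_k\bar u\rho)\le o(b(c_k)).\tag{10}$$

Removing the runs outside $U$ only increases variances. The rank-one formula in (4) and condition (b) therefore give

$$F_{k+1}-F_k\ge\big[(1-o(1))J\theta_k-(1+o(1))\bar Ja(c_k)\big](c_{k+1}-c_k).\tag{11}$$

*Step 3: a lower bound on $F_k$.* We claim that eventually

$$F_k\ge-C\eta\,b(c_k),\tag{12}$$

with $C$ independent of $\eta$.

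In case (M), (9) shows that the bracket in (11) is at least $-(\eta J+o(1))a(c_k)$. Summing and using $\int_0^ca(t)\,dt=b(c)/(1-\kappa)$ proves (12).

In case (G), apply concavity at $\Lambda_k$, and then (5) with $\Lambda'=\eta c_k\bar u\rho$. Since $b(\eta c_k)\sim b(c_k)$,

$$-F_k\le c_k\int s_k^2\,\bar u\,d\rho-D(\Lambda_k)\le(1+\eta+o(1))^2c_k\theta_k-(1-o(1))\,b(c_k).$$

Suppose that $k$ is large and $F_k\le-5\eta b(c_k)$. The last display forces $\theta_k\ge(1+\eta)a(c_k)$, so (11) gives
$$F_{k+1}-F_k\ge\tfrac\eta2\,a(c_k)(c_{k+1}-c_k).$$
The right sides have infinite sum. Thus $F_k$ exceeds the barrier $-5\eta b(c_k)$ at arbitrarily large times. After such a time, it can decrease only from above the barrier, and then only by $o(1)$. The barrier is nonincreasing, so eventually $F_k\ge-5\eta b(c_k)-1$. This proves (12).

*Step 4: conclusion.* Suppose that $\theta_k\ge(1+3\delta)a(c_k)$ infinitely often, for some $\delta\in(0,1/3)$. For such a $k$, let $j$ be the first index with $c_j\ge(1-\delta)c_k$. Then $c_k-c_j\sim\delta c_k$. For $j\le i<k$,

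$$\theta_i\ge\theta_k,\qquad a(c_i)\le\big(1+\tfrac32\delta+o(1)\big)a(c_k).$$

For small $\eta$, summing (11) gives $F_k-F_j\ge J\delta^2b(c_k)$. But (10) and (12) give $F_k-F_j\le(C\eta+o(1))b(c_k)$. These bounds conflict when $\eta$ is small enough. Together with (9), this proves $\theta_k\sim a(c_k)$. □

### Proof of Lemma 4

We use Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007).

(i) Given the data, $\zeta$ is a centered Gaussian process. It satisfies $s_k\le s_0$ and $v_k(x,y)\le v_0(x,y)\le C|x-y|^{c}$. The two inequalities bound $\mathbb E_k\|\zeta\|_\infty^2$ independently of the design.

For a large constant $C'$, they also show that $\zeta$ varies by at most $1/n$ over distances $n^{-C'}$, except with probability $n^{-4}/2$. Over those distances $v_0\le1/n$. A union bound over the points and pairs of an $n^{-C'}$-net gives (6).

(ii) The sequence $\mu_k$ is a $C(\mathbb X)$-valued martingale closed by $f$. It converges almost surely to the conditional mean of $f$ given all the data. The conditional variance of $f(x)$ given all the data is $\lim s_k^2(x)$. Apply this on a countable dense set. □

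### Proof of Lemma 5

Cover $\mathbb X$ by finitely many sets of $v_0$-diameter at most $\eta$. Once a set contains $j$ runs, their average predicts $f$ on that set with mean squared error at most $\eta^2+\max\sigma^2/j$. Hence $s_k(x_{k+1})\to0$. By (2), $B_{k+1}s_k^2(x_{k+1})\to0$. Since $0<e_k\le s_k(x_{k+1})$, we also have $e_k\to0$ and $\theta_k\downarrow0$.

By Lemma 4(ii), the functions $\mu_k$ are almost surely uniformly bounded. So $e_k\ge s_k(x)\Psi(C/s_k(x))$ for all $x$, with a finite random $C$. This forces $\max s_k\to0$, and therefore $\mu_k\to f$. Formula (1) now gives

$$\log\frac1{\mathrm{EI}_k(x)}\sim\frac{w(x)}{2s_k^2(x)}\quad\text{uniformly on }U.$$

Let $j(k)$ attain the minimum in (7); then $j(k)\to\infty$. The inequalities $\mathrm{EI}_{j(k)}\le e_{j(k)}$ and $s_k\le s_{j(k)}$ give (a). The inequality $\mathrm{EI}_k(x_{k+1})=e_k\ge e_{j(k)}$ gives (b). □

### Proof of Lemma 6

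Taking $g=R_x$ in (3) gives $s_k\ge c(k+1)^{-1/2}$. Evaluating EI at a minimizer of $\mu_k$ gives the same bound for $e_k$. Clearly $Q_k\ge e_k$.

For the sum, it suffices to treat large $n$ that are powers of two. Put $\ell=\log n$ and consider $k<n$. Let $\mathcal E_k$ be the event (6). On it, $|\zeta|\le C_1\sqrt\ell\,s_k$ for a constant $C_1$.

*Step 1: near-optimal sets are small.* We compare near-minima with the location of the minimum, in the spirit of Molchan (1999).

For $y\in[1/n,1]$, partition $\mathbb X$ into equal cubes with side comparable to $\min\{1,(y\sqrt\ell)^{1/\nu}\}$. Let $N(y)$ count the cubes that meet $\{\Delta\le y\}$. We show that $\mathbb EN(y)\le C$. This is immediate if $y\sqrt\ell\ge1$.

Otherwise, for each cube $S$ choose a rescaled smooth bump $g\ge0$ that equals $2y$ on $S$ and is supported in the concentric cube $3S$. Scaling gives $\|g\|^2\le C/\ell$. Let $\mathcal A_S$ be the set of functions whose minimizers all lie in $3S$. If $S$ meets $\{\Delta\le y\}$, then $f-g\in\mathcal A_S$.

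By the Cameron–Martin theorem, the log-likelihood ratio of $f-g$ to $f$ has distribution $\mathcal N(\|g\|^2/2,\|g\|^2)$ under the law of $f-g$. For a large constant $C'$, therefore,

$$\mathbb P(f-g\in\mathcal A_S)\le e^{C'}\mathbb P(f\in\mathcal A_S)+n^{-d/\nu}.$$

There are $O(n^{d/\nu})$ cubes, and $f$ belongs to at most $4^d$ of the sets $\mathcal A_S$. Summing proves the claim.

Let $N$ be the sum of $N(y)$ over dyadic $y\in[1/n,1]$. Then $\mathbb EN\le C\ell$.

*Step 2: cells.* On a cube of side $h$, each $g$ with $\|g\|\le1$ is within $Ch^\nu$ of a polynomial of degree $\lceil\nu\rceil$. To see this, split the Fourier transform of its minimal-norm extension at $|\omega|=1/h$, and apply Taylor's theorem to the low-frequency part. Tensor-product interpolation then shows that the vectors $R_x$, for $x$ in the cube, lie within $Ch^\nu$ of one subspace of dimension at most $d_0=(\lceil\nu\rceil+1)^d$.

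Call a closed cube an *$r$-cell* if this distance is at most $r/\ell$. Subdividing the cubes of Step 1 gives the following fact, for each fixed $p\ge0$:

(∗) If $N\le\ell^4$ and $r\ge1/n$, then $\{\Delta\le\ell^pr\}$ is covered by at most $\ell^{C}$ $r$-cells, where $C$ depends on $p$.

Call $k$ *good* if $\mathbb E_kN\le\ell^3$. Call it *typical* if, in addition, $\mathcal E_k$ holds, $N\le\ell^4$ and $m_k-f^*\le2Q_k$. By Markov's inequality, a good index is typical with posterior probability at least $1/3$.

*Step 3: $Q_k\le\ell^Ce_k$ for every good $k$.* Condition on the data at time $k$. Put $r_0=Q_k/\ell$. For the $O(\ell)$ values $r=2^jr_0\le\max s_0$, with $j\ge0$, define

$$X_r=\{x:\ r\le s_k(x)\le2r,\ \ \mu_k(x)-m_k\le2C_1\sqrt\ell\,r\}.$$

When $k$ is typical, $X_r\subseteq\{\Delta\le\ell^2r\}$. That event has positive posterior probability, and $X_r$ is determined by the data. So (∗) shows that $X_r$ is covered by $\ell^C$ $r$-cells.

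On the part of $X_r$ in one cell, the vectors $(I+A_{\Lambda_k})^{-1/2}R_x$ have norm at most $2r$ and lie within $r/\ell$ of a subspace of dimension at most $d_0$. They are covered by $(C\ell)^{d_0}$ closed balls of radius $2r/\ell$. Thus $X_r$ is a union of $\ell^C$ closed pieces of $v_k$-diameter at most $4r/\ell$.

In each piece choose a point $y$ minimizing $\mu_k$. Since $r/\ell\ge1/n$, on $\mathcal E_k$ we have $f\ge f(y)-Cs_k(y)/\sqrt\ell$ throughout the piece. The number $z=(\mu_k(y)-m_k)/s_k(y)$ lies in $[0,2C_1\sqrt\ell]$. The bound on $\Psi'/\Psi$ therefore gives

$$\mathbb E_k\big(m_k-f(y)+Cs_k(y)/\sqrt\ell\big)_+=s_k(y)\Psi(z-C/\sqrt\ell)\le C's_k(y)\Psi(z)\le C'e_k .$$

Now suppose that $\mathcal E_k$ holds and that a minimizer $x^*$ has $f(x^*)<m_k$. If $s_k(x^*)\le r_0$, then $m_k-f^*\le C_1Q_k/\sqrt\ell$. Otherwise $x^*$ lies in some $X_r$. The complement of $\mathcal E_k$ contributes at most $Cn^{-2}$ to $Q_k$, because $m_k-f^*\le\|\zeta\|_\infty$. Summing over all pieces,

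$$Q_k\le C_1Q_k/\sqrt\ell+\ell^Ce_k+Cn^{-2},$$

which proves the claim.

*Step 4: counting iterations.* Write $u_k=s_k(x_{k+1})$, so that $u_k\ge e_k\ge cn^{-1/2}$. By (1), $\mu_k(x_{k+1})-m_k\le C\sqrt\ell\,u_k$. For typical $k$, Step 3 gives
$$\Delta(x_{k+1})\le C\sqrt\ell\,u_k+2Q_k\le\ell^Cu_k .$$
By (∗), the points selected at typical indices with $r\le u_k<2r$ lie in $\ell^C$ $r$-cells.

Suppose that one cell contains $M$ of them. We bound $M$ by an information-gain argument (Srinivas et al., 2010; Vakili et al., 2021). Let $\Lambda'$ give each of these runs the mass $1/V$, where $V=\max\sigma^2+R(0,0)$. Then

$$\frac{Mr^2}{2V}\le G(\Lambda')\le d_0\log(1+M)+\frac{Mr^2}{\ell^2V}.$$

The first inequality follows from (4), since discarding or weakening observations increases variances. The second follows from Fischer's determinant inequality for the cell's subspace and its orthogonal complement.

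Hence $Mr^2\le C\ell$. Summing over cells and over dyadic $r$ gives $\sum_{\text{typical}}u_k^2\le\ell^C$. Since $u_k$ is determined by the data at time $k$, it follows that $\mathbb E\sum_{\text{good}}u_k^2\le3\ell^C$.

By Doob's inequality, all indices are good except with probability $C\ell^{-2}$. Markov's inequality and Step 3 now give $\sum_{k<n}Q_k^2\le\ell^{C}$, with a larger $C$, except with probability $C\ell^{-2}$. These probabilities are summable over powers of two, and the Borel–Cantelli lemma completes the proof. □

### Proof of Theorem 1

Use tildes for the posterior after all $T$ runs, and put $w=(\Delta+\epsilon)^2$. By Borel–Cantelli, (6) holds almost surely for this posterior, with $n=T$, for all large $T$. Work on that event.

Suppose that, for some $\lambda>0$ and along some subsequence,

$$\log(1/\mathrm{PFS}_T)\ge\frac{1-o(1)}{2a(\lambda T)}.\tag{13}$$

Then $\mathrm{PFS}_T\le\mathbb P(\xi>z_T)$ for some $z_T\sim a(\lambda T)^{-1/2}$. For each $x$, the event $f(\hat x)-f(x)>\epsilon$ implies false selection. Hence

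$$z_T\,\tilde v(x,\hat x)\le\epsilon+\tilde\mu(x)-\tilde\mu(\hat x)\le\epsilon+\Delta(x)+C\sqrt{\log T}\,\big(\tilde v(x,\hat x)+1/T\big).$$

Since $z_T/\sqrt{\log T}\to\infty$, we obtain $\tilde v(x,\hat x)^2\le(1+o(1))\,a(\lambda T)w(x)$ uniformly in $x$.

Add a fictitious observation at the recommended point, by setting $\Lambda'=\tilde\Lambda+M\delta_{\hat x}$ with $M=(T/a(T))^{1/2}$. Because $b(T)\to\infty$, we have $M=o(T)$ and $1/M=o(a(T))$. Thus

$$s_{\Lambda'}^2(x)\le\big(\tilde v(x,\hat x)+M^{-1/2}\big)^2\le(1+o(1))\,a(\lambda T)w(x).$$

Apply Lemma 2 with $t=\lambda T$ and $u=w^{-1/\kappa}$, noting that $\alpha_T=\sigma^2\tilde\Lambda/T$. Every weak limit of $\alpha_T$ along the subsequence dominates $\lambda H_\epsilon\alpha^*$.

Comparing total masses gives $\lambda\le1/H_\epsilon$, which proves (i) by regular variation. If $\mathrm{Eff}_T\to1$, then (13) holds with $\lambda=1/H_\epsilon$. Every weak limit then equals $\alpha^*$, which proves (ii).

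Under the hypothesis of (iii), (13) holds for some $\lambda>0$. By (5) and Lemma 1,

$$D(\Lambda')\ge D(\eta T\rho)-\eta T\int s_{\Lambda'}^2\,d\rho\ge\big(c\,\eta^{1-\kappa}-C\eta-o(1)\big)b(T).$$

The coefficient is positive for small $\eta$. The left side is at most one more than the number of distinct simulated points. □

### Proof of Theorem 2

Apply Lemmas 5 and 3 with $U=\mathbb X$ and $w=(\Delta+\epsilon)^2$. The budget used in $k$ iterations is $\int\sigma^2d\Lambda_k\sim H_\epsilon t_k$, and its distribution over $\mathbb X$ converges to $\alpha^*$. Since $t_{k+1}\sim t_k$, the search uses $(1-o(1))T$ runs. Hence

$$\alpha_T\to\alpha^*,\qquad\theta_K\sim a(T/H_\epsilon).$$

After the evaluation stage,
$$\tilde s^2\le(1+o(1))\,\theta_Kw,\qquad\tilde s^2(\hat x)\le\sigma^2(\hat x)/r_T=o(\theta_K).$$
Lemma 4(i) and Borel–Cantelli give $\tilde\mu\to f$ uniformly, and Lemma 5 gives $\Delta(\hat x)\to0$. Therefore $\epsilon+\tilde\mu(x)-\tilde\mu(\hat x)\sim\sqrt{w(x)}$ uniformly.

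With $\zeta=f-\tilde\mu$, false selection is thus the event $\max Z>1$, where

$$Z(x)=\frac{\zeta(\hat x)-\zeta(x)}{\epsilon+\tilde\mu(x)-\tilde\mu(\hat x)} .$$

Under the posterior, $Z$ is centered Gaussian with variance at most $(1+o(1))\theta_K$. By (6), the median of its maximum is $o(1)$. Gaussian concentration about the median gives

$$\log(1/\mathrm{PFS}_T)\ge\frac{1-o(1)}{2\theta_K}.$$

Together with Theorem 1(i), this proves $\mathrm{Eff}_T\to1$.

Finally, with the largest batches, (4) shows that each iteration increases $G$ by at least $\log(1+\gamma_K)\ge\gamma_K/2$. In case (M), (10) gives $G(\Lambda_K)=O(T^{1-\kappa})$, which is the stated bound on $K\gamma_K$. □

### Proof of Theorem 3

(i) Lemma 6 gives $\min_{k\le n}e_k=n^{-1/2+o(1)}$. Hence $\theta_n\sim1/\log n$ and $t_n\sim(A\log n)^{1/\kappa}$.

Choose $\eta>0$ so that $U=\{\Delta\ge\eta\}$ has positive measure and contains the support of $\varphi$, and so that $\{\Delta=\eta\}$ has measure zero. Lemmas 5 and 3, with $w=\Delta^2$, give

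$$t_n^{-1}\sum_{k\le n}\varphi(x_k)=t_n^{-1}\int_U\varphi\,\sigma^2\,d\Lambda_n\longrightarrow\int\varphi\,\sigma^2\Delta^{-2/\kappa}dx .$$

Substituting $1/\kappa=1+d/(2\nu)$ proves the claim.

(ii) Put $Y_k=\mathbb E_k[f(\hat x_k)-f^*]=m_k-\mathbb E_kf^*$. Since $m_k$ is a minimum of martingales, $Y_k$ is a nonnegative supermartingale. Also $Y_k\le Q_k$.

For $n$ a power of two and $\ell=\log n$, let $\tau_n$ be the first $k$ with $Y_k\le\ell^Cn^{-1/2}$. By Lemma 6, almost surely $\tau_n<n$ for all large $n$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\tau_n<\infty,\ \sup_{k\ge\tau_n}Y_k>\ell^{C+2}n^{-1/2}\Big)\le\ell^{-2}.$$

These probabilities are summable over powers of two. Borel–Cantelli, applied to the ranges $n\le k<2n$, completes the proof. □
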